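\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\mc#1{\mathcal{#1}}
\def\E{\mathbb{E}}
\def\KL{\mathrm{KL}}
\def\e{\mathrm{e}}

\begin{document}

\title{Stability and Generalization of Hypergraph Networks\\ with Dependent Samples and Unbounded Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hypergraph neural networks are used because vertices in a common hyperedge are related, yet their stability analysis treats the training samples as independent. Known stability bounds for graph-dependent samples deteriorate with the degrees, and they give no convergence when every two vertices share a hyperedge. In this paper, we remove the degrees from the theory. Suppose that the hyperedges carry independent random variables, that each hyperedge contains at most $k$ training vertices, and that each sample retains at most $b$ nats of information about these variables. We prove that every $\beta$-uniformly stable algorithm has expected generalization gap at most $(1+k^{3/2}b)\beta$, and we give a high-probability bound. We also prove that McDiarmid's inequality holds for such samples with its variance multiplied by $O(k^2b)$. In particular, it holds for all Boolean read-$k$ families. Both factors, $k^{3/2}b$ and $k^2b$, are optimal up to absolute constants. As a consequence, single-layer hypergraph collaborative networks keep their $O(1/\sqrt n)$ guarantee when the hyperedge features and the labels are random, however dense the hypergraph is.
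\end{abstract}

\section{Introduction}

Many datasets record interactions within small groups, such as the authors of a paper, the items in an order, or the compounds in a reaction. A hypergraph represents each group by a hyperedge, and hypergraph neural networks \cite{feng} classify a vertex by aggregating over the hyperedges that contain it. The groups are usually small, but one vertex may belong to a great many of them.

The hypergraph collaborative network (HCoN) \cite{wu} uses features on hyperedges as well as on vertices. Ng, Wu and Yip \cite{ng} proved that its core layer, trained by stochastic gradient descent (SGD) on $n$ samples, is $\kappa/n$-uniformly stable. They deduced a generalization gap of order $1/n$ in expectation and $1/\sqrt n$ with high probability. In their analysis, all features are frozen and the training vertices are drawn independently. They closed by asking for an analysis under a data distribution, with a suitable form of McDiarmid's inequality.

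A distribution on the hyperedge features creates a basic difficulty. One hyperedge feature enters the input of every vertex of that hyperedge, and it may also influence their labels. The stability argument replaces one sample by an independent copy. Here that means redrawing all hyperedges at a vertex, which changes the samples of all its neighbors, and possibly the whole training set. The conclusion can really fail: on a complete graph, an algorithm with stability $O(1/n)$ can have gap $1/2$ (Section~\ref{sec:examples}).

In that example, each sample lists all its incident edge variables. A network layer does something different: it compresses them into a vector of fixed size. We show that this compression is enough. Let $k$ bound the hyperedge sizes, and let $b$ bound the information in one sample about the hyperedge variables. With no restriction on the degrees, on the number of hyperedges, or on the form of the aggregation, we prove the following.
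\begin{enumerate}
\item Every $\beta$-uniformly stable algorithm has expected gap at most $(1+k^{3/2}b)\beta$ (Theorem~\ref{thm:mean}).
\item A function of the samples with bounded differences $c$ exceeds its mean by $t$ with probability at most $\exp(-t^2/(13k^2bnc^2))$ (Theorem~\ref{thm:mcd}).
\item For fixed $k$, $b$ and loss range, the gap is $O(\sqrt{(\beta+1/n)\ln(2/\delta)})$ with probability $1-\delta$ (Theorem~\ref{thm:gap}).
\item The factors $k^{3/2}b$ and $k^2b$ cannot be improved (Theorem~\ref{thm:lower}).
\end{enumerate}

Section 2 discusses earlier work, and Section 3 sets up the network and the data distribution. The upper bounds and their application to the HCoN are in Section 4. Section 5 gives examples that attain the bounds, and Section 6 concludes.

\section{Related Work}

Bousquet and Elisseeff \cite{be} derived generalization from uniform stability by means of McDiarmid's inequality \cite{mcd}. The stability of SGD was studied in \cite{hrs}, for graph convolution networks in \cite{vz,yang}, and for HCoNs in \cite{ng}. Feldman and Vondr\'ak \cite{fv18} proved a tail bound of order $\sqrt{(\beta+1/n)\ln(1/\delta)}$. It was sharpened in \cite{fv19,bkz}, and the remaining logarithm was removed in \cite{nn}. All these results use independent samples.

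For dependent samples, Mohri and Rostamizadeh \cite{mr} treated mixing sequences. The closest work to ours is that of Zhang {\it et al.} \cite{zhang}, who treated samples with a dependency graph. Their bound contains the stability multiplied by the maximum degree of that graph, and a deviation term governed by its forest complexity. In our setting, the dependency graph is the clique expansion of the hypergraph. It can be complete even for $k=2$, and then neither term tends to zero for $\beta=\kappa/n$.

Functions of independent variables, each variable being used by at most $k$ of the functions, form a \emph{read-$k$ family}. For sums of such functions, Hoeffding's inequality holds with the variance multiplied by $k$ \cite{finner,glss}; see \cite{wgr} for learning applications and \cite{dup,ssv} for extensions. For general functions with bounded differences, Paulin \cite{paulin} obtained the factor $kd$, where each member of the family uses at most $d$ variables. Our factor $O(k^2b)$ is smaller when $d\gg kb$. We are not aware of a published sub-Gaussian bound for such functions that is free of $d$, even in the Boolean case.

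Several of our tools are borrowed. Bounding a sum of correlations by an entropy, through the chain rule and Pinsker's inequality, is the idea behind the pinning lemma \cite{mon,rt}. Passing from an expected gap to a tail by exponential reweighting follows the idea of \cite{fv18}. The examples use sparse random linear codes, as in the study of update-efficient codes \cite{mcw}. Mutual information also appears in the generalization bounds of \cite{xr}, where it measures what the algorithm learns from the data. Our $b$ is a property of the data alone.

\section{Hypergraph Networks with Dependent Samples}

\subsection{Hypergraphs}

Consider a hypergraph with $N$ vertices, $M$ hyperedges and incidence matrix $H$. Repeated hyperedges are allowed. Let $D_V$ and $D_E$ be the diagonal matrices of vertex degrees and hyperedge sizes, and let $\tilde H=D_V^{-1/2}HD_E^{-1/2}$. Fix $n$ training vertices, numbered $1,\ldots,n$. Let $e_j$ be the set of training vertices in the $j$-th hyperedge. Our only structural assumption is that, for some $k\ge1$,
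\begin{equation}\label{eq:rank}
|e_j|\le k\qquad\mbox{for } j=1,\ldots,M.
\end{equation}

\subsection{The Hypergraph Collaborative Network Model}

Given vertex features $X_V\in\mathbb R^{N\times F_V}$ and hyperedge features $X_E\in\mathbb R^{M\times F_E}$, the vertex encoder of \cite{ng} is
$$
f(v|\theta)=\sigma(A_vQ_V+B_vQ_E),\qquad \theta=(Q_V,Q_E).
$$
Here, $A_v$ and $B_v$ are the $v$-th rows of $\tilde H\tilde H^\top X_V$ and $\tilde HD_E^{-1/2}X_E$. The sample at $v$ is $z_v=(A_v,B_v,y_v)$, where $y_v$ is the label. The row $B_v$ involves only the hyperedges containing $v$, and its dimension does not depend on how many they are.

\subsection{The Data Distribution}\label{sec:data}

Each hyperedge carries a random variable $\xi_j$, called its \emph{source}. It may comprise features, weights and unobserved quantities. All spaces are standard Borel, and all logarithms are natural. Write $\xi=(\xi_1,\ldots,\xi_M)$, and let $\mc S=(z_1,\ldots,z_n)$ be the training set, with $z_i\in\mc Z_i$. Throughout, we assume the following.
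\begin{enumerate}
\item The sources are independent.
\item Given $\xi$, the samples are independent, and the law $P_i(\cdot|\xi)$ of $z_i$ depends only on the sources $\xi_j$ with $i\in e_j$.
\end{enumerate}
Thus $z_i$ is an arbitrary function of its incident sources and of private noise. Neither the sources nor the samples need to be identically distributed.

We measure the information in a sample in two ways. The \emph{average information} is the mean mutual information
$$
\bar b=\frac1n\sum_{i=1}^nI(\xi;z_i).
$$
For $b\ge1$, we say that the samples have \emph{information at most $b$} if there are probability measures $\tau_i$ such that
\begin{equation}\label{eq:dom}
P_i(\cdot|\xi)\le \e^{b}\,\tau_i(\cdot)\qquad\mbox{for all $i$ and $\xi$}.
\end{equation}
This implies $\bar b\le b$. Condition \eqref{eq:dom} holds whenever each sample takes at most $\e^b$ values, with $\tau_i$ uniform. It also holds when each sample is a function of such a variable and of private noise. Independent samples correspond to $\bar b=0$ and $k=b=1$.

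\subsection{The Learning Algorithm}

A function on $\mc Z_1\times\cdots\times\mc Z_n$ has \emph{bounded differences $c$} if changing one coordinate changes its value by at most $c$. Let $L_i(\mc S,z)\in[0,\gamma]$ be the loss on a sample $z\in\mc Z_i$ of the model trained on $\mc S$, averaged over the randomization of the algorithm. As in \cite{hrs,ng}, the algorithm is \emph{$\beta$-uniformly stable} if every $L_i(\cdot,z)$ has bounded differences $\beta$.

Let $z_i'$ have the law of $z_i$ and be independent of everything else. The generalization error, the training error and the gap are
$$
R(\mc S)=\frac1n\sum_{i}\E_{z_i'}L_i(\mc S,z_i'),\qquad
R_{\rm emp}(\mc S)=\frac1n\sum_iL_i(\mc S,z_i),\qquad G=R-R_{\rm emp}.
$$
So $R$ is the error on a fresh realization of the data. For i.i.d. samples, $G$ is the gap of \cite{ng}. For a $\beta$-uniformly stable algorithm, $R$ has bounded differences $\beta$, and $G$ has bounded differences $2\beta+\gamma/n$.

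\begin{proposition}[Uniform stability of the HCoN \cite{ng}]\label{prop:ng}
Let $\sigma$ be $\alpha_\sigma$-Lipschitz with a $\nu_\sigma$-Lipschitz derivative. Let the loss, as a function of the prediction, be $\alpha_\ell$-Lipschitz with a $\nu_\ell$-Lipschitz derivative. Suppose that all inputs satisfy $\|(A_v\;B_v)\|_2\le g_{\max}$. Then $T$ steps of SGD from a fixed point, with learning rate $\eta$ and one uniformly drawn sample per step, are $\kappa/n$-uniformly stable, where
\begin{equation}\label{eq:kappa}
\kappa=\frac{2\alpha_\ell^2\alpha_\sigma^2\left\{[1+\eta(\alpha_\ell\nu_\sigma+\nu_\ell\alpha_\sigma^2)g_{\max}^2]^T-1\right\}}{\alpha_\ell\nu_\sigma+\nu_\ell\alpha_\sigma^2}.
\end{equation}
\end{proposition}

The proof in \cite{ng} uses the inputs only through their norm bound, and it does not involve the law of the training set.

\section{Main Results}

We reveal the sources one at a time and follow the conditional law of the whole training set. Each step affects only $k$ samples, and the squared sizes of the steps are controlled by the total information. We first bound the expected gap, then prove McDiarmid's inequality, and finally bound the gap with high probability.

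\subsection{Expected Generalization Gap}

Let $\mc F_j$ be generated by $\xi_1,\ldots,\xi_j$. Let $\Pi_j$ be the law of $\mc S$ given $\mc F_j$, obtained by integrating $\bigotimes_iP_i(\cdot|\xi)$ over $\xi_{j+1},\ldots,\xi_M$. Let $\Pi_j^i$ be its $i$-th marginal. Define
$$
\Delta_j=\Pi_j-\Pi_{j-1},\qquad \Delta_j^i=\Pi_j^i-\Pi_{j-1}^i,\qquad I_j=\KL(\Pi_j\|\Pi_{j-1}).
$$
Both signed measures have conditional mean zero given $\mc F_{j-1}$. We write $\|\Delta\|$ for the total mass of $|\Delta|$. Thus $\|\Delta_j\|\le2$, and Pinsker's inequality reads $\|\Delta_j\|^2\le2I_j$.

\begin{lemma}[Locality]\label{lm:local}
The measures $\Pi_j$ and $\Pi_{j-1}$ have the same marginal on $(z_i)_{i\notin e_j}$. In particular, $\Delta_j^i=0$ for $i\notin e_j$. If $F$ has bounded differences $c$, then
$$
\Big|\int F\,d\Delta_j\Big|\le\frac{kc}{2}\,\|\Delta_j\|.
$$
\end{lemma}

\begin{proof}
The measure $\bigotimes_{i\notin e_j}P_i(\cdot|\xi)$ does not involve $\xi_j$, which gives the first claim. Disintegrate $\Pi_j$ and $\Pi_{j-1}$ over their common marginal. On each fiber, at most $k$ samples vary, so $F$ is within $kc/2$ of a constant. The two conditional means therefore differ by at most $kc/2$ times the norm of the difference of the conditional laws. These norms integrate to $\|\Delta_j\|$.
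\end{proof}

\begin{lemma}[Information budget]\label{lm:budget}
We have
$$
\sum_j\E\|\Delta_j\|^2\le2n\bar b\qquad\mbox{and}\qquad\sum_i\sum_j\E\|\Delta_j^i\|^2\le2n\bar b.
$$
\end{lemma}

\begin{proof}
Since $\E I_j=I(\xi_j;\mc S\,|\,\xi_1,\ldots,\xi_{j-1})$, the chain rule gives $\sum_j\E I_j=I(\xi;\mc S)$. The samples are independent given $\xi$, so $I(\xi;\mc S)\le\sum_iI(\xi;z_i)=n\bar b$. Pinsker's inequality gives the first bound. The same argument for the single sample $z_i$ gives $\sum_j\E\|\Delta_j^i\|^2\le2I(\xi;z_i)$.
\end{proof}

Let $\mc S^i$ be obtained from $\mc S$ by redrawing $z_i$ from $P_i(\cdot|\xi)$ with the sources unchanged.

\begin{lemma}[Interpolation]\label{lm:interp}
For every $i$ and every bounded measurable $\varphi$,
$$
\E\,\varphi(\mc S,z_i')=\E\,\varphi(\mc S^i,z_i)-\sum_{j:\,i\in e_j}\E\iint\varphi(s,z)\,\Delta_j(ds)\,\Delta_j^i(dz).
$$
\end{lemma}

\begin{proof}
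Let $U_j=\E\iint\varphi\,d\Pi_j\,d\Pi_j^i$. Then $U_0=\E\,\varphi(\mc S,z_i')$. Given $\xi$, the variables $\mc S^i$ and $z_i$ are independent with laws $\Pi_M$ and $\Pi_M^i$, so $U_M=\E\,\varphi(\mc S^i,z_i)$. Expand $(\Pi_{j-1}+\Delta_j)\otimes(\Pi_{j-1}^i+\Delta_j^i)$. The two cross terms have conditional mean zero given $\mc F_{j-1}$. Hence $U_j-U_{j-1}=\E\iint\varphi\,d\Delta_j\,d\Delta_j^i$, which vanishes unless $i\in e_j$. Summing over $j$ completes the proof.
\end{proof}

\begin{theorem}[Expected Generalization Gap]\label{thm:mean}
Under \eqref{eq:rank}, every $\beta$-uniformly stable algorithm satisfies
$$
|\E\,G(\mc S)|\le(1+k^{3/2}\,\bar b)\,\beta.
$$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lm:interp} with $\varphi=L_i$. Stability gives $|L_i(\mc S^i,z_i)-L_i(\mc S,z_i)|\le\beta$. Lemma~\ref{lm:local}, applied to $L_i(\cdot,z)$ for each $z$, then yields
$$
|\E\,G|\le\beta+\frac{k\beta}{2n}\sum_j\sum_{i\in e_j}\E\big[\|\Delta_j\|\,\|\Delta_j^i\|\big].
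$$
By the Cauchy--Schwarz inequality and Lemma~\ref{lm:budget}, the double sum is at most
$$
\Big(k\sum_j\E\|\Delta_j\|^2\Big)^{1/2}\Big(\sum_{i,j}\E\|\Delta_j^i\|^2\Big)^{1/2}\le2\sqrt k\,n\bar b.
$$
\end{proof}

\subsection{McDiarmid's Inequality}

Lemmas~\ref{lm:local} and \ref{lm:budget} already show that $\E[F|\xi]$ has variance at most $k^2c^2n\bar b/2$. For a Gaussian tail, the information must also be controlled along unlikely sequences of sources. The next lemma provides this: the second moment of each gain of information is bounded by a multiple of its mean.

Assume \eqref{eq:dom}. Let $\tau=\bigotimes_i\tau_i$ and $K_j=\KL(\Pi_j\|\tau)$. Since $\Pi_j\le\e^{nb}\tau$, we have $0\le K_j\le nb$. Since $\Pi_{j-1}$ is the conditional mean of $\Pi_j$, splitting the logarithm of the density gives
\begin{equation}\label{eq:comp}
\E[K_j-K_{j-1}|\mc F_{j-1}]=\E[I_j|\mc F_{j-1}].
\end{equation}

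\begin{lemma}[Information increments]\label{lm:incr}
Under \eqref{eq:rank} and \eqref{eq:dom},
$$
|K_j-K_{j-1}|\le kb\qquad\mbox{and}\qquad(K_j-K_{j-1})^2\le11k^2b^2\,I_j.
$$
\end{lemma}

\begin{proof}
Let $p$ and $p'$ be the conditional densities of $(z_i)_{i\in e_j}$ given the other samples, under $\Pi_j$ and $\Pi_{j-1}$, with respect to $\bigotimes_{i\in e_j}\tau_i$. Each joint density is an average of products in which the factors indexed by $e_j$ contribute at most $\e^{kb}$. It is therefore at most $\e^{kb}$ times the marginal density of the other samples. Thus $p,p'\le\e^{kb}$.

Let $\Omega$ be the product of the common marginal in Lemma~\ref{lm:local} and $\bigotimes_{i\in e_j}\tau_i$. Then $p$ and $p'$ are probability densities with respect to $\Omega$. Put $\Phi(x)=x\ln x-x+1$. The chain rule gives
$$
K_j-K_{j-1}=\int\Phi(p)\,d\Omega-\int\Phi(p')\,d\Omega,\qquad I_j=\int p\ln\frac p{p'}\,d\Omega .
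$$
Both integrals of $\Phi$ lie in $[0,kb]$, which proves the first bound.

The derivative of $\Phi(t^2)$ is $4t\ln t$. Its absolute value is at most $4/\e<\sqrt3$ on $(0,1]$, and at most $2kbt$ on $[1,\e^{kb/2}]$. Hence
$$
|\Phi(p)-\Phi(p')|\le\big|\sqrt p-\sqrt{p'}\big|\,\sqrt{3+4k^2b^2(p+p')}.
$$
By the Cauchy--Schwarz inequality,
$$
(K_j-K_{j-1})^2\le(3+8k^2b^2)\int\big(\sqrt p-\sqrt{p'}\big)^2d\Omega .
$$
The last integral is at most $I_j$, by the elementary inequality
\begin{equation}\label{eq:hell}
(\sqrt x-\sqrt y)^2\le x\ln(x/y)-x+y .
\end{equation}
Since $kb\ge1$, the second bound follows.
\end{proof}

We recall the classical inequality in its exponential form.

\begin{proposition}[McDiarmid \cite{mcd}]\label{prop:mcd}
If $F$ is a function of $n$ independent variables with bounded differences $c$, then $\E\,\e^{\lambda(F-\E F)}\le\e^{nc^2\lambda^2/8}$ for all real $\lambda$.
\end{proposition}

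\begin{theorem}[McDiarmid's Inequality on Hypergraphs]\label{thm:mcd}
Assume \eqref{eq:rank} and \eqref{eq:dom}. If $F$ has bounded differences $c$, then, for all $t>0$,
$$
P\big(F(\mc S)-\E F(\mc S)\ge t\big)\le\exp\Big(-\frac{t^2}{13\,k^2b\,nc^2}\Big).
$$
\end{theorem}

\begin{proof}
We may take $c=1$. We may also take $t\le n$, since otherwise the event is empty. Set
$$
\lambda=\frac t{10k^2bn}\le\frac1{10k^2b},\qquad\omega=2k^2\lambda^2,\qquad
W_j=\lambda\int F\,d\Delta_j-\omega(K_j-K_{j-1}).
$$
By Lemmas~\ref{lm:local} and \ref{lm:incr}, we have $|W_j|\le\lambda k+\omega kb\le1$. The same lemmas and Pinsker's inequality give
$$
W_j^2\le(k^2\lambda^2+22\,\omega^2k^2b^2)\,I_j=\Big(\frac12+44k^4b^2\lambda^2\Big)\omega I_j\le\omega I_j .
$$
On the other hand, \eqref{eq:comp} gives $\E[W_j|\mc F_{j-1}]=-\omega\,\E[I_j|\mc F_{j-1}]$. Since $\e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\E[\e^{W_j}|\mc F_{j-1}]\le1$. Therefore $\E\exp(\sum_jW_j)\le1$.

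Now $\sum_jW_j=\lambda(\E[F|\xi]-\E F)-\omega(K_M-K_0)$, and $K_M-K_0\le nb$. It follows that
$$
\E\exp\big(\lambda(\E[F|\xi]-\E F)\big)\le\exp(2k^2bn\lambda^2).
$$
Given $\xi$, the samples are independent, so Proposition~\ref{prop:mcd} applies conditionally. Thus $\E\,\e^{\lambda(F-\E F)}\le\exp(\frac{17}8k^2bn\lambda^2)$. Markov's inequality finishes the proof, because $\frac1{10}-\frac{17}{800}>\frac1{13}$.
\end{proof}

For a Boolean read-$k$ family, we may take $b=1$. The bound of \cite{glss} for sums then extends to all functions with bounded differences, with $O(k^2)$ in place of $k$. In learning, Theorem~\ref{thm:mcd} shows that the generalization error $R(\mc S)$ of a $\kappa/n$-uniformly stable algorithm is within $k\kappa\sqrt{13b\ln(2/\delta)/n}$ of its mean with probability at least $1-\delta$. The same holds, with $\gamma$ in place of $\kappa$, for the largest gap over any countable class of fixed models.

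\subsection{Generalization Gap}

Combining Theorems~\ref{thm:mean} and \ref{thm:mcd} bounds the gap when $\beta=o(n^{-1/2})$. To cover every $\beta=o(1)$, we prove a reweighted form of Theorem~\ref{thm:mean}. It uses the following generalization of H\"older's inequality.

\begin{proposition}[Finner \cite{finner}]\label{prop:finner}
Under \eqref{eq:rank}, if each $g_i\ge0$ is a function of the sources $\xi_j$ with $i\in e_j$, then $\E\prod_ig_i\le\prod_i(\E g_i^k)^{1/k}$.
\end{proposition}

\begin{lemma}\label{lm:var}
Let $V_i=\sum_j\|\Delta_j^i\|^2$. Under \eqref{eq:rank} and \eqref{eq:dom},
$$
\E\exp\Big(\frac1{12kb}\sum_iV_i\Big)\le2^{n/k}.
$$
\end{lemma}

\begin{proof}
Fix $i$ and put $x_j=\|\Delta_j^i\|^2\le4$. Identity \eqref{eq:comp} also holds for the $i$-th marginals, whose divergences from $\tau_i$ lie in $[0,b]$. With Pinsker's inequality, this gives
$$
\E\Big[\sum_{l\ge j}x_l\,\Big|\,\mc F_j\Big]\le4+2b\le6b .
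$$
We now use the standard energy argument \cite{garsia}. For an integer $r\ge1$, we have $V_i^r\le r!\sum_{j_1\le\cdots\le j_r}x_{j_1}\cdots x_{j_r}$. Summing out the indices from last to first gives $\E V_i^r\le r!\,(6b)^r$. Hence $\E\exp(V_i/(12b))\le2$. Since $V_i$ depends only on the sources incident to $i$, Proposition~\ref{prop:finner} gives the result.
\end{proof}

\begin{lemma}[Reweighted gap]\label{lm:weight}
Assume \eqref{eq:rank} and \eqref{eq:dom}. Let $w>0$ satisfy $\E\,w(\mc S)=1$, and let $\ln w$ have bounded differences $\epsilon\le1/k$. Then every $\beta$-uniformly stable algorithm satisfies
$$
\big|\E[w(\mc S)G(\mc S)]\big|\le20k^{3/2}b\,(\beta+2\gamma\epsilon).
$$
\end{lemma}

\begin{proof}
Since $\inf w\le1$, we have $\ln w\le n\epsilon$ everywhere, and so
\begin{equation}\label{eq:ent}
\E[w\ln w]\le n/k .
\end{equation}
Put $a=\beta+2\gamma\epsilon$ and $\varphi_i(s,z)=w(s)L_i(s,z)$. If $s$ and $s'$ differ in at most $r\le k$ samples, then
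$$
|\varphi_i(s,z)-\varphi_i(s',z)|\le w(s)\big(r\beta+\gamma(\e^{r\epsilon}-1)\big)\le ra\,w(s).
$$
Apply Lemma~\ref{lm:interp} to $\varphi_i$. In the $j$-th term, subtract $\varphi_i(s^{(j)},z)$, where $s^{(j)}$ is $s$ with the samples in $e_j$ reset to fixed values. By Lemma~\ref{lm:local}, this does not change the integral. Hence
\begin{equation}\label{eq:wg}
|\E[wG]|\le a+\frac{ka}n\sum_j\sum_{i\in e_j}\E\Big[\|\Delta_j^i\|\int w\,d|\Delta_j|\Big].
\end{equation}

Let $\pi_j=d\Pi_j/d\tau$, and define
$$
w_j=\int w\,d\Pi_j=\E[w|\mc F_j],\qquad J_j=\int w\,(\sqrt{\pi_j}-\sqrt{\pi_{j-1}})^2\,d\tau .
$$
On each fiber in the proof of Lemma~\ref{lm:local}, $w$ varies by a factor of at most $\e$. Thus $w_{j-1}\le\e\,w_j$. The Cauchy--Schwarz inequality gives
$$
\int w\,d|\Delta_j|\le\sqrt{2(w_j+w_{j-1})J_j}\le\sqrt{8w_jJ_j}.
$$
A second application bounds the double sum in \eqref{eq:wg} by
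\begin{equation}\label{eq:two}
\Big(8k\sum_j\E J_j\Big)^{1/2}\Big(\E\Big[w\sum_iV_i\Big]\Big)^{1/2}.
\end{equation}

First, for fixed $s$, the sequence $\pi_j(s)$ is a martingale with values in $[0,\e^{nb}]$. By \eqref{eq:hell},
$$
\sum_j\E(\sqrt{\pi_j}-\sqrt{\pi_{j-1}})^2\le\E[\pi_M\ln\pi_M]-\pi_0\ln\pi_0\le\pi_0(nb-\ln\pi_0).
$$
Since $w\pi_0$ is a probability density with respect to $\tau$, we have $\int w\pi_0\ln(w\pi_0)\,d\tau\ge0$. Integrating the previous display against $w\,d\tau$ and using \eqref{eq:ent} therefore gives
$$
\sum_j\E J_j\le nb+\E[w\ln w]\le2nb .
$$
Second, the entropy inequality $\E[wY]\le\E[w\ln w]+\ln\E\,\e^Y$, together with \eqref{eq:ent} and Lemma~\ref{lm:var}, gives
$$
\E\Big[w\sum_iV_i\Big]\le12(1+\ln2)\,nb\le21nb .
$$
Thus \eqref{eq:two} is at most $19\sqrt k\,nb$, and the result follows from \eqref{eq:wg}.
\end{proof}

\begin{theorem}[Generalization Gap]\label{thm:gap}
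Assume \eqref{eq:rank} and \eqref{eq:dom}. For every $\beta$-uniformly stable algorithm with loss in $[0,\gamma]$ and every $0<\delta<1$, with probability at least $1-\delta$,
$$
|G(\mc S)|\le20k^{3/2}b\,\beta+9\sqrt{k^{3/2}b\,\gamma\Big(2\beta+\frac\gamma n\Big)\ln\frac2\delta}.
$$
\end{theorem}

\begin{proof}
Let $\Lambda=20k^{3/2}b$, $c=2\beta+\gamma/n$, and $\psi(\lambda)=\ln\E\,\e^{\lambda G}$. For $|\lambda|\le1/(kc)$, Lemma~\ref{lm:weight} applies to $w=\e^{\lambda G-\psi(\lambda)}$ with $\epsilon=c|\lambda|$. It gives $|\psi'(\lambda)|\le\Lambda(\beta+2\gamma c|\lambda|)$, and hence
$$
\psi(\lambda)\le\Lambda\beta|\lambda|+\Lambda\gamma c\lambda^2 .
$$
For $0<t\le\gamma$, the values $\lambda=\pm t/(2\Lambda\gamma c)$ lie in this range. Markov's inequality yields
$$
P(|G|>\Lambda\beta+t)\le2\exp\Big(-\frac{t^2}{4\Lambda\gamma c}\Big).
$$
This also holds for $t>\gamma$, because $|G|\le\gamma$. Set the right-hand side equal to $\delta$ and use $2\sqrt{20}<9$.
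\end{proof}

For fixed $k$ and $b$, Theorem~\ref{thm:gap} has the same order as the bound of \cite{fv18} for independent samples. When $\beta=O(1/n)$, its rate $n^{-1/2}$ is optimal, since even a fixed model has sampling error of that order. When $\beta\gg1/n$, it falls short of the tails known for independent samples \cite{fv19,bkz,nn}, although Theorem~\ref{thm:mean} remains linear in $\beta$.

We now return to the HCoN.

\begin{corollary}[Generalization Gap of the HCoN]\label{cor:hcon}
Fix a hypergraph satisfying \eqref{eq:rank}, and fix the vertex features. Let the feature of each hyperedge be a function of its source. Let each label lie in a finite set $\mc Y$ and be an arbitrary function of the incident sources and of private noise. Suppose that each coordinate of $B_v$ is rounded to one of $q$ fixed values, that the loss lies in $[0,\gamma]$, and that the hypotheses of Proposition~\ref{prop:ng} hold for all realizations. Put $b=\max\{1,F_E\ln q+\ln|\mc Y|\}$. Then the single-layer HCoN trained by SGD satisfies
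$$
|\E\,G(\mc S)|\le\frac{(1+k^{3/2}b)\kappa}n,
$$
and, with probability at least $1-\delta$,
$$
|G(\mc S)|\le\frac{20k^{3/2}b\,\kappa}n+9\sqrt{\frac{k^{3/2}b\,\gamma(2\kappa+\gamma)\ln(2/\delta)}n}.
$$
\end{corollary}

\begin{proof}
The row $A_v$ is deterministic. The pair $(B_v,y_v)$ depends only on the incident sources and private noise, and it takes at most $q^{F_E}|\mc Y|$ values. Hence \eqref{eq:dom} holds. Apply Theorems~\ref{thm:mean} and \ref{thm:gap} with $\beta=\kappa/n$.
\end{proof}

For the expected gap, noise can take the place of rounding. Suppose that each input receives independent $N(0,\varsigma^2I)$ noise and is then projected back onto the ball of radius $g_{\max}$. Data processing and the formula for the divergence between two Gaussians give
$$
\bar b\le \frac{g_{\max}^2}{2\varsigma^2}+\ln|\mc Y| ,
$$
whatever the feature dimension. The scaling of the filter and the features thus has two roles. Through $g_{\max}$, it controls both the stability constant \eqref{eq:kappa} and the cost of dependence.

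The hyperedge encoder of the HCoN is covered by exchanging vertices and hyperedges. The sources then sit on the vertices, $k$ bounds the vertex degrees, and the hyperedges may be arbitrarily large.

\section{Examples}\label{sec:examples}

In place of numerical experiments, we give examples that attain the bounds. They determine what can be deduced from uniform stability. We do not claim that SGD on an HCoN attains them.

\subsection{Effect of the Information per Sample}

Take a $d$-regular graph with an independent uniform sign on each edge, and let $z_i$ list the $d$ signs at vertex $i$. Then $k=2$ and $\bar b=d\ln2$. For $\beta\le\gamma/d$, let $L_i(\mc S,z)$ be $\beta$ times the number of neighbors $l$ of $i$ such that $z$ and $z_l$ disagree on the edge $il$. This algorithm is $\beta$-uniformly stable. Its training error is $0$ and its generalization error is $\beta d/2$.

So the linear dependence on $\bar b$ in Theorem~\ref{thm:mean} is necessary already for graphs. With $d=n-1$, $\gamma=1$ and $\beta=1/(n-1)$, the gap is $1/2$.

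\subsection{Effect of the Hyperedge Size}

To attain the powers of $k$, we need a code of constant rate in which every input bit affects about $k$ symbols. We write $|x|$ for the number of nonzero coordinates of $x$.

\begin{lemma}\label{lm:code}
Let $r,h\ge20$ be integers, $m=h(rh)^4$, and $n_0=256(rh)^4$. There is a linear map $C:\mathbb F_2^m\to(\mathbb F_2^h)^{n_0}$ in which each input bit affects at most $r$ of the $n_0$ output symbols, and
\begin{equation}\label{eq:code}
|C(x)|\ge\frac r2\min\{|x|,\sqrt m\}\qquad\mbox{for all }x.
\end{equation}
\end{lemma}

\begin{proof}
Each input bit throws $r$ balls uniformly into $n_0$ bins, and each ball carries a uniform vector of $\mathbb F_2^h$. All choices are independent. Let $C(x)_i$ be the sum of the vectors in bin $i$ that were thrown by the nonzero bits of $x$.

Fix $x$ with $|x|=t\ge1$. Given the positions of its $rt$ balls, the sums in the occupied bins are independent and uniform. Hence $|C(x)|$ is distributed as the number of occupied bins outside a random set $W$. This set is independent of the positions and contains each bin independently with probability $2^{-h}$. Put
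$$
u=t/m,\qquad\rho=\max\{u^{1/4}/32,\ \e\,2^{-h/2}\}.
$$
There are at most $(\e/u)^t$ vectors of weight $t$. We bound two ways in which \eqref{eq:code} can fail.

First, Chernoff's bound and $hn_0=256m$ give
$$
P(|W|\ge\rho n_0)\le(\e\,2^{-h}/\rho)^{\rho n_0}\le2^{-h\rho n_0/2}\le16^{-mu^{1/4}}.
$$
Since $u^{3/4}\ln(\e/u)\le\ln4$ on $(0,1]$, we have $(\e/u)^t\le4^{mu^{1/4}}$. Summed over the vectors of weight $t$, this case contributes at most $4^{-mu^{1/4}}\le4^{-t}$.

Second, suppose that $|W|<\rho n_0$, and throw the balls in order. Call a ball \emph{wasted} if it lands in $W$ or in an occupied bin while fewer than $\rho n_0$ bins outside $W$ are occupied. Given the past, this has probability at most $2\rho$. We have $\rho n_0\ge n_0m^{-1/4}/32\ge r\sqrt m$. Therefore, if \eqref{eq:code} fails, more than half of the balls are wasted. This has probability at most
$$
2^{rt}(2\rho)^{rt/2}=(8\rho)^{rt/2}.
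$$
If $\rho=u^{1/4}/32$, then $(8\rho)^{r/2}=2^{-r}u^{r/8}\le u/11$. Otherwise, $h\ge20$ and $rh\ge400$ give
$$
(8\rho)^{r/2}\le2^{-rh/8}\le(rh)^{-5}\le\frac1{11m}\le \frac u{11}.
$$
Summed over the vectors of weight $t$, this case contributes at most $(\e/11)^t\le4^{-t}$.

The total probability of failure is at most $2\sum_{t\ge1}4^{-t}<1$.
\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. For all $k,b\ge C_0$ and $n\ge(kb)^4$, there is a data distribution satisfying \eqref{eq:rank}, in which each sample takes at most $\e^b$ values, such that:
\begin{enumerate}
\item some $F$ with bounded differences $1$ has $\mathrm{Var}\,F(\mc S)\ge c_0k^2bn$;
\item for every $\beta\le\gamma/(k^2b)$, some $\beta$-uniformly stable algorithm with loss in $[0,\gamma]$ has $\E\,G(\mc S)\ge c_0k^{3/2}b\,\beta$.
\end{enumerate}
\end{theorem}

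\begin{proof}
Let $r=\lfloor k/257\rfloor$ and $h=\lfloor b/2\rfloor$, with $C_0$ so large that both are at least $20$. Take $m$, $n_0$ and $C$ from Lemma~\ref{lm:code}. Note that $n_0\le n$. It is enough to construct an example with $n_0$ samples. We then take $\lfloor n/n_0\rfloor$ independent copies, add their functions $F$, run the algorithm on each copy separately, and fill the remaining places with constant samples. This loses at most a factor of $2$.

The sources are the $m$ bits of a uniform $x\in\mathbb F_2^m$. Split them into blocks of size $rh$, and split each block into $h$ groups of size $r$. Assign each vertex to one block, so that every block receives $n_0rh/m=256r$ vertices. Let $\Sigma_{i,l}(x)$ be the sum of $(-1)^{x_j}$ over the $l$-th group in the block of vertex $i$. Define
$$
y_i=(\mathrm{sign}\,\Sigma_{i,l}(x))_{l\le h}\in\{\pm1\}^h,\qquad z_i=(C(x)_i,\,y_i),
$$
with $\mathrm{sign}\,0=1$. Each source is used by at most $257r\le k$ vertices, which form its hyperedge. Each sample takes at most $4^h\le\e^b$ values. Denote this training set by $\mc S(x)$.

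Let $g:\mathbb F_2^m\to[-a,a]$ have bounded differences $1$, where $2a\le\sqrt m$. Let $\mathrm{dist}$ count the differing samples of two training sets. By \eqref{eq:code},
$$
\frac r2|g(x)-g(x')|\le|C(x-x')|\le\mathrm{dist}(\mc S(x),\mc S(x')).
$$
Consequently, the function
$$
\hat g(s)=\min\Big\{\frac{ra}2,\ \min_x\Big[\frac r2g(x)+\mathrm{dist}(s,\mc S(x))\Big]\Big\}
$$
has bounded differences $1$, and it satisfies $|\hat g|\le ra/2$ and $\hat g(\mc S(x))=\frac r2g(x)$.

For the first claim, let $\Sigma=\sum_j(-1)^{x_j}$. Let $g$ be $\Sigma/2$ clipped to $[-\sqrt m/2,\sqrt m/2]$, and let $F=\hat g$. Then $\E g=0$, and the Paley--Zygmund inequality gives $P(|\Sigma|\ge\sqrt m/2)\ge3/16$. Hence
$$
\mathrm{Var}\,F\ge\frac{r^2}4\cdot\frac3{16}\cdot\frac m{16},
$$
which is a constant multiple of $r^2hn_0$.

For the second claim, let $g_{i,y}=\frac12\sum_{l\le h}y_l\Sigma_{i,l}$ for $y\in\{\pm1\}^h$. We may take $a=rh/2$. At vertex $i$, the algorithm gives the label $y$ the score $\hat g_{i,y}(\mc S)$. Its loss on a sample $z$ with label $y$ is
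$$
L_i(\mc S,z)=\frac\gamma2-\beta\,\hat g_{i,y}(\mc S).
$$
The algorithm is $\beta$-uniformly stable, and the loss lies in $[0,\gamma]$ because $\beta r^2h/4\le\gamma/2$. For each fixed $y$, we have $\E\,\hat g_{i,y}(\mc S)=0$, so $\E R=\gamma/2$. For the training label,
$$
\E\,\hat g_{i,y_i}(\mc S)=\frac r4\sum_{l\le h}\E|\Sigma_{i,l}|\ge\frac{rh}4\sqrt{\frac r3}.
$$
The last step uses H\"older's inequality with $\E\Sigma_{i,l}^2=r$ and $\E\Sigma_{i,l}^4\le3r^2$. Thus $\E\,G\ge\beta r^{3/2}h/7$.
\end{proof}

A two-sided tail bound $2\exp(-t^2/v)$ implies a variance of at most $2v$. The first claim therefore shows that the factor $k^2b$ in Theorem~\ref{thm:mcd} is optimal. If we take $h=20$ and split every sample into its bits, then $k$ and $n$ change only by constant factors. Hence the optimal factor for Boolean read-$k$ families is of order $k^2$ for functions with bounded differences, whereas it is $k$ for sums.

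\section{Conclusion}

We have shown that uniform stability implies generalization for samples that share hyperedge variables, whatever the vertex degrees. The cost of dependence is a factor $k^{3/2}b$ in the expected gap and a factor $k^2b$ in McDiarmid's inequality, and both are optimal. The fixed size of the aggregated features keeps this cost bounded, so the single-layer HCoN retains the rates known for independent samples.

Three questions remain open. 1) For $\beta\gg1/n$, we do not know whether the tail in Theorem~\ref{thm:gap} can be made linear in $\beta$, as it is for independent samples. 2) With random vertex features or several propagation layers, the theorems apply with $k$ equal to the largest number of training vertices reached by one source. This number can be large, and it would be useful to discount the vertices that are reached only weakly. 3) Theorem~\ref{thm:mcd} uses one difference bound for all samples. It is natural to ask whether $nc^2$ can be replaced by $\sum_ic_i^2$ when the bounds are unequal.

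\end{document}
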